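# Treewidth Sets the Gain Range of Failure-Tolerant Virtual-Phase Formation Control

Claude

*Autonomous unpublished manuscript*

**Abstract**—A recent virtual-phase controller steers planar agents without a common orientation to a prescribed shape from almost every initial state, provided that it runs on a spanning tree. We ask whether it can run on all available links, with constant gains chosen once, and remain almost globally convergent after any link failures that leave the graph connected. Such gains always exist, and we determine how unequal they must be. Weight each link gain by the squared length of its link, and let $\Gamma$ be the best possible ratio between the largest and smallest weight. For every connected graph on $N\ge3$ agents, and every shape with link lengths at least $1$ and diameter at most $\Delta$, $\log\Gamma$ equals the treewidth of the graph up to an additive constant and a factor $O(\log N\log(N\Delta))$. If one set of gains must serve all shapes with inter-agent distances in $[1,\Delta]$, where $\Delta\ge N^2$, the optimal gain ratio is $\Delta^{\Theta(\sqrt N)}$ on square grids and $\Delta^{\Theta(N)}$ on complete graphs. Analogous treewidth bounds hold for identical Kuramoto oscillators.

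## I. Introduction

Formation control without a common orientation has traditionally relied on rigid interaction graphs [3]. Zhao, Wu, and García de Marina [1] showed that a tree is enough if neighbors exchange one scalar per edge direction. Their controller is the gradient flow of a potential in the positions and in virtual phases, and it converges almost globally for any gains. A later law in logarithmic coordinates removes the undesired equilibria on trees [2]. Both works leave cycles for future research.

A tree, however, has no spare link. When an obstacle blocks one, the team must agree on a new tree. It would be simpler to run the controller on every link and drop the terms of those that fail. With equal gains this does not work: a ring of ten agents can be trapped away from its target (Section VI). This raises the question studied here. *Can fixed gains take over the choice of the tree for all failure patterns at once, and how unequal must they be?*

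Related work avoids the traps caused by cycles by changing the law. One can estimate a common frame with auxiliary vectors [4], reshape the coupling function [5], [6], or add dimensions [7]. Table I compares the closest formation controllers. For sinusoidally coupled oscillators, twisted states and the energy barriers that protect them are well known [8], [9], and the influence of weights has been studied for a single graph [10], [11]. The closest such result excludes spurious minima for couplings of rank-width one by moving one side of a cut [11]. To our knowledge, neither literature has determined the weights needed to exclude traps on all connected subgraphs simultaneously.

**Table I. Formation control without a common orientation.**

| | Trees [1], [2] | Frame estimation [4] | This paper |
|---|---|---|---|
| Links used | A spanning tree | All | All |
| Message per edge direction | One scalar | Auxiliary vector | One scalar |
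| After a used link fails | New tree | No redesign | No redesign |
| Link gains | Any | Equal | Unequal, see (1) |

The answer is given by the treewidth $\operatorname{tw}(\mathcal G)$ of the graph. Let $\Gamma$ be the best range of the length-weighted gains, defined in (5). For every connected graph on $N\ge3$ agents and every target with link lengths at least $1$ and diameter at most $\Delta$, we prove

$$
c\operatorname{tw}(\mathcal G)-1\;\le\;\log_2\Gamma\;\le\;C\operatorname{tw}(\mathcal G)\,\log N\,\log(N\Delta), \tag{1}
$$

where $c,C>0$ are absolute constants. The contributions are the following.

- Explicit constant gains make the controller almost globally convergent and locally exponentially stable on every connected spanning subgraph (Theorem 1).
- The lower bound in (1) holds for every target, even when the gains are tuned to it (Theorem 2). It rests on a combinatorial result about ranked graphs (Proposition 1).
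- For gains that must serve all shapes with distances in $[1,\Delta]$, $\Delta\ge N^2$, the exponent is determined up to a constant factor on square grids and complete graphs (Theorem 3). The treewidth bounds also carry over to identical Kuramoto oscillators (Corollary 1).

The lower bounds concern these gradient flows with constant gains. They do not apply to the different laws in [4]–[7].

Section II collects the preliminaries, and Section III states the problem. Section IV develops the geometric and combinatorial tools, and Section V proves the main results. Section VI gives examples, and Section VII concludes.

## II. Preliminaries

### A. Graph Theory

Graphs are finite, simple, and undirected, and their edges are also called links. A graph $K$ is a *minor* of $H$ if $H$ contains a *model* of it: disjoint connected *branch sets*, one per vertex of $K$, joined by a link whenever the corresponding vertices are adjacent. The complete graph on $h$ vertices is $K_h$.

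A *separation* $(P,Q)$ is a pair of sets covering the vertices, with no link between $P\setminus Q$ and $Q\setminus P$. Its *order* is $|P\cap Q|$. A *bramble* is a family of connected vertex sets that pairwise *touch*, i.e., intersect or are joined by a link. Its *order* is the least size of a set meeting all its members. A partition of a set of vertices is *realizable* if its parts lie in disjoint connected subgraphs. We use five published facts.

- **(G1)** [13] The largest order of a bramble in $H$ is $\operatorname{tw}(H)+1$. Every tree decomposition has a bag that meets all members of a given bramble.
- **(G2)** [14, Ch. 7] Some set of at most $\operatorname{tw}(H)+1$ vertices leaves components with at most half of the vertices each. For every vertex set $A$, some separation $(P,Q)$ of order at most $\operatorname{tw}(H)+1$ has $|A\cap P|,|A\cap Q|\ge|A|/3$.
- **(G3)** [15] For every $h$ there is $c_h>0$ such that every graph $H$ without a $K_h$ minor has a square grid minor of side at least $c_h\operatorname{tw}(H)$.
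- **(G4)** [16, Sec. 5] Let $Z$ be a set of $2n$ vertices, and consider a model of $K_h$ with $h\ge3n$. If no separation $(P,Q)$ of order less than $2n$ has $Z\subseteq P$ and a branch set inside $Q\setminus P$, then every partition of $Z$ is realizable.
- **(G5)** [16, Sec. 6] For every $r$ there is $h_r$ with the following property. If a graph has a $K_{h_r}$ minor and $R$ is a set of at most $r$ vertices, then some vertex outside $R$ can be deleted without changing the realizable partitions of $R$.

### B. Planar Rigid Motions

We identify the plane with $\mathbb C$ and write $\iota=\sqrt{-1}$. A rigid motion is a map $y\mapsto t+e^{\iota\alpha}y$ with $t\in\mathbb C$ and $\alpha\in\mathbb R$.

## III. Problem Formulation

Consider $N\ge3$ single integrators with positions $p_i\in\mathbb C$ and a connected graph $\mathcal G=(\mathcal V,\mathcal E)$ of available links. For a target $p^*$, write $a_{ij}=p_j^*-p_i^*$, and $d_e=|a_{ij}|$ for $e=\{i,j\}$. We assume that

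$$
d_e\ge1\quad(e\in\mathcal E),\qquad |p_i^*-p_j^*|\le\Delta\quad(i,j\in\mathcal V).
$$

The desired set $\mathcal S^*$ consists of the images of $p^*$ under rigid motions.

As in [1], agent $i$ hosts a phase $\omega_{j|i}\in\mathbb R$ for each neighbor $j$. For uniformity, we let leaves host a phase too. Measuring each phase from the target direction of its link, the errors are

$$
\phi_{j|i}=p_j-p_i-e^{\iota\omega_{j|i}}a_{ij},\qquad \sigma_e=\big(|\phi_{j|i}|^2+|\phi_{i|j}|^2\big)^{1/2}. \tag{2}
$$

Each agent couples its own phases along a tree, and $A_\omega$ is the block-diagonal incidence matrix of these trees. Thus $A_\omega\omega=0$ if and only if the phases of each host are equal.

We give each link its own gain $k_e>0$. If $\mathcal E'\subseteq\mathcal E$ is the set of working links, the potential is

$$
\mathcal H=\frac12\sum_{e\in\mathcal E'}k_e\sigma_e^2+\frac{k_\omega}{2}\|A_\omega\omega\|^2,\qquad k_\omega>0. \tag{3}
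$$

Its gradient flow is

$$
\begin{aligned}
\dot p_i&=\sum_{j:\{i,j\}\in\mathcal E'}k_{ij}(\phi_{j|i}-\phi_{i|j}),\\
\dot\omega_{j|i}&=k_{ij}\operatorname{Re}\big(\overline{\iota e^{\iota\omega_{j|i}}a_{ij}}\,\phi_{j|i}\big)-k_\omega[A_\omega^\top A_\omega\omega]_{(i,j)},
\end{aligned} \tag{4}
$$

where the first term of $\dot\omega_{j|i}$ is omitted if the link has failed. When the phases of each host are equal, (3) is the as-rigid-as-possible energy of [12].

We call the gains *resilient* if, for every $\mathcal E'$ such that $(\mathcal V,\mathcal E')$ is connected, $\operatorname{dist}(p(t),\mathcal S^*)\to0$ for almost every initial state $(p(0),\omega(0))$. The natural weight of a link is $w_e=k_ed_e^2$, the energy of its collapse in [1].

**Problem 1.** Decide whether resilient gains exist, and estimate

$$
\Gamma(\mathcal G,p^*)=\inf\Big\{\frac{\max_e w_e}{\min_e w_e}:\ (k_e),k_\omega\ \text{resilient}\Big\}. \tag{5}
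$$

The ranges of the $w_e$ and of the $k_e$ differ by a factor of at most $\Delta^2$.

**Remark 1.** The local-frame implementation of [1] works link by link. It therefore realizes (4) with one scalar per edge direction, in frames of common handedness, as long as neighbors do not coincide. Coincidence has codimension two, so almost no trajectory meets it. Resilience also covers any finite prescribed schedule of failures and recoveries that ends in a connected graph, because the flow up to the last change is a diffeomorphism.

## IV. Geometric Representation and Graph Condition

### A. Poses and Twisted Cycles

Each phase defines a rigid motion, its *pose*,

$$
g_{j|i}(y)=p_i+e^{\iota\omega_{j|i}}(y-p_i^*).
$$

We compare poses through $\|g-g'\|=\max_v|g(p_v^*)-g'(p_v^*)|$. This distance is unchanged when the same rigid motion is applied after both poses. The *twist* of a link, traversed from $i$ to $j$, is $\omega_{i|j}-\omega_{j|i}$ reduced to $(-\pi,\pi]$.

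**Lemma 1.** For two phases of the same host, and for a link $e=\{i,j\}$ with twist $\psi$ and target midpoint $c_e=(p_i^*+p_j^*)/2$,

$$
\|g_{j|i}-g_{l|i}\|\le\Delta|\omega_{j|i}-\omega_{l|i}|, \tag{6}
$$

$$
\sigma_e/\sqrt2\le\|g_{j|i}-g_{i|j}\|\le2\Delta\sigma_e, \tag{7}
$$

$$
\tfrac12k_e\sigma_e^2=k_e|g_{i|j}(c_e)-g_{j|i}(c_e)|^2+w_e\sin^2(\psi/2). \tag{8}
$$

Moreover, moving one pose of $e$ by a distance $\rho$ changes $\sigma_e$ by at most $\sqrt2\rho$.

*Proof.* Inequality (6) is immediate. The affine map $h=g_{i|j}-g_{j|i}$ satisfies $h(p_j^*)=\phi_{j|i}$ and $h(p_i^*)=-\phi_{i|j}$. This gives the last claim and the left inequality in (7). The right one follows from

$$
a_{ij}h(y)=(y-p_i^*)\,h(p_j^*)+(p_j^*-y)\,h(p_i^*).
$$

Finally, (8) is the parallelogram law for $h(p_i^*)$ and $h(p_j^*)$. ∎

**Lemma 2.** Let $(\mathcal V,\mathcal E')$ be connected, and let $\mathcal Z_d=\{\mathcal H=0\}$. Then:

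1. Every trajectory of (4) converges to an equilibrium.
2. An equilibrium has $p\in\mathcal S^*$ if and only if it lies in $\mathcal Z_d$, and $\mathcal Z_d$ is locally exponentially stable.
3. If every equilibrium with $\nabla^2\mathcal H\succeq0$ lies in $\mathcal Z_d$, then almost every trajectory converges to $\mathcal Z_d$.

*Proof.* Parts 1 and 3 follow the arguments of [1, Thms. 1 and 4]. The centroid is invariant, and $\mathcal H$ bounds the relative positions and $A_\omega\omega$. Trajectories are therefore precompact modulo $2\pi$-shifts of all phases of a host, and the Łojasiewicz inequality gives convergence [17]. The equilibria with a negative Hessian eigenvalue are covered by countably many neighborhoods with center-stable manifolds of positive codimension. Hence they attract a null set.

For part 2, Lemma 1 shows that $\mathcal H=0$ forces all poses to agree, so that $p\in\mathcal S^*$. The same argument at first order shows that the kernel of the Hessian on $\mathcal Z_d$ is the tangent space of $\mathcal Z_d$. This gives exponential stability.

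Conversely, at an equilibrium with $p_i=t+e^{\iota\alpha}p_i^*$,

$$
0=\frac{d}{ds}\mathcal H(sp,\omega)\Big|_{s=1}=\sum_{(i,j):\{i,j\}\in\mathcal E'}w_{ij}\big(1-\cos(\omega_{j|i}-\alpha)\big).
$$

Thus all errors on working links vanish, and (4) gives $A_\omega\omega=0$. ∎

The next lemma adapts the winding barrier of oscillator rings [8], [9]. The additional difficulty is that the twisted cycle must also close in the plane.

**Lemma 3.** Let $e_1,\dots,e_n$ be links of a cycle $\mathcal C$, listed in cyclic order, with target midpoints $c_1,\dots,c_n$. Suppose that angles $\theta_0,\dots,\theta_n=\theta_0+2\pi$, with increments $\psi_a=\theta_a-\theta_{a-1}\in(-\pi,\pi)$, satisfy

$$
\sum_{a=1}^n(e^{\iota\theta_a}-e^{\iota\theta_{a-1}})\,c_a=0, \tag{9}
$$

$$
\sum_{a=1}^n w_{e_a}\sin^2(\psi_a/2)<\min_{e\in\mathcal C}w_e. \tag{10}
$$

Then the gains are not resilient, whatever the value of $k_\omega$.

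*Proof.* Choose a connected spanning $\mathcal E'$ whose only cycle is $\mathcal C$, and let $b=\min_{\mathcal C}w_e$. Go around $\mathcal C$ and add up the twists of its links and, at each agent, the phase hosted for its successor minus the phase hosted for its predecessor. The sum telescopes modulo $2\pi$, so it equals $2\pi\nu$ with $\nu\in\mathbb Z$. By (8), no twist on $\mathcal C$ equals $\pi$ when $\mathcal H<b$. Hence $\nu$ is locally constant on $\{\mathcal H<b\}$. It vanishes on $\mathcal Z_d$.

Removing $e_1,\dots,e_n$ leaves components $\mathcal V_1,\dots,\mathcal V_n=\mathcal V_0$, where $e_a$ leads from $\mathcal V_{a-1}$ to $\mathcal V_a$. Place $\mathcal V_a$ by applying $\gamma_a(y)=t_a+e^{\iota\theta_a}y$ to its target, and set all its phases to $\theta_a$. Choose the $t_a$ so that $\gamma_a(c_a)=\gamma_{a-1}(c_a)$. This is consistent around the cycle by (9).

This state has $\nu=1$, and by (8) its energy is the left side of (10). The set $\{\mathcal H<b,\ \nu=1\}$ is thus nonempty, open, and forward invariant. By Lemma 2, its trajectories converge to equilibria with $p\notin\mathcal S^*$. ∎

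### B. Ranking the Links

A *ranking* with $m$ ranks is a map $\ell:\mathcal E\to\{0,\dots,m-1\}$. We write $\mathcal G_\ell$ for the spanning subgraph formed by the links of rank at least $\ell$. A ranking is *admissible* if every cycle contains at most two links of its lowest rank. Let $\mu(\mathcal G)$ be the least number of ranks of an admissible ranking.

**Lemma 4.** We have $\mu(\mathcal G)\le\min\{N-1,\ (\operatorname{tw}(\mathcal G)+1)(1+\log_2N)\}$. For planar graphs, $\mu(\mathcal G)=O(\sqrt N)$.

*Proof.* Label the agents so that every cycle has a unique agent of least label, and rank each link by the smaller label of its ends. This ranking is admissible. Distinct labels give $N-1$ ranks.

For the second bound, use the standard separator ordering [18]. Give distinct lowest labels to the set in (G2), and recurse on the components with higher labels. The planar separator theorem [19] gives the last bound in the same way. ∎

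For the converse direction, call a set of links *freely orderable* in $H$ if, for every ordering of the set, some cycle of $H$ traverses its links in that cyclic order. Fix an even $n\ge4$, and consider the following property of a ranking.

**(P$_n$)** For no $\ell$ are there $n$ links of rank $\ell$ that are freely orderable in $\mathcal G_\ell$.

We show that (P$_n$) forces many ranks, first for grids and then in general.

**Lemma 5.** If a ranking with $m$ ranks satisfies (P$_n$), every square grid minor of $\mathcal G$ has side at most $C_n'm$, where $C_n'$ depends only on $n$.

*Proof.* It suffices to show that the side of the largest grid minor drops by a bounded amount from $\mathcal G_\ell$ to $\mathcal G_{\ell+1}$.

Take a model of the $g\times g$ grid in $\mathcal G_\ell$. Represent each grid edge by one link, called a port, and each grid vertex $v$ by a minimal tree joining its ports. *Mark* $v$ if this tree or one of its ports contains a link $f_v$ of rank $\ell$. By minimality, there are two grid edges at $v$ such that every grid cycle using both lifts to a cycle through $f_v$.

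Let $s=3n$, and call a grid vertex interior if it is at distance at least $s$ from the boundary. Take a maximal set of marked interior vertices at pairwise sup-distance at least $s$.

Suppose that this set has fewer than $2n^2$ elements. Then at most $8n^2s^2$ interior vertices are marked. Deleting a vertex lowers the side of the largest grid minor by at most one. The unmarked vertices therefore contain a grid minor of side at least $g-2s-8n^2s^2$, and it is a minor of $\mathcal G_{\ell+1}$.

Otherwise, divide the columns into strips of width $s$. Either $n$ elements lie in one strip, or at least $2n$ strips are occupied. After transposing if necessary, we obtain $n$ marked interior vertices whose columns differ pairwise by at least $s$. List them in an arbitrary order as $v_b=(x_b,y_b)$, $b=1,\dots,n$.

Draw $n$ disjoint lanes from column $2$ to column $g$. In the three columns centered at $x_b$, lane $a$ runs horizontally at height $y_b+2(a-b)$. Between two such windows, all lanes change height by the same amount, each in its own column. The top lane turns first when they go up, and the bottom lane turns first when they go down.

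Join lanes $a$ and $a+1$ in column $g$ for odd $a$, and in column $2$ for even $a$. Join lanes $1$ and $n$ through column $1$. The resulting cycle visits $v_1,\dots,v_n$ in order. Only lane $b$ meets the $3\times3$ box centered at $v_b$, and it can be rerouted inside that box to use any two prescribed edges at $v_b$. Hence the links $f_{v_b}$ are freely orderable, contradicting (P$_n$). ∎

**Proposition 1.** If a ranking with $m$ ranks satisfies (P$_n$), then $\operatorname{tw}(\mathcal G)\le C_nm$, where $C_n$ depends only on $n$.

*Proof.* Fix $\ell$, let $H=\mathcal G_\ell$, and let $F$ be the set of links of rank $\ell$. Put $t=\operatorname{tw}(H)+1$. We prove that

$$
t\le C_n''m\qquad\text{or}\qquad\operatorname{tw}(H-F)\ge\operatorname{tw}(H)-4n^2. \tag{11}
$$

Applying (11) to $\ell=0,1,\dots$ until the first alternative occurs proves the proposition. We may assume that $t\ge4n^2+3$.

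Let $\mathcal B$ be a bramble of order $t$ in $H$. For a separation $(P,Q)$ of order less than $t$, the members that avoid $P\cap Q$ all lie on the same side. Call the separation *small* if they lie in $Q\setminus P$.

*A grid or a clique.* Let $A$ be a set of $t$ vertices meeting all members of $\mathcal B$. For a small separation, $(A\setminus P)\cup(P\cap Q)$ also meets all members. Therefore

$$
|A\cap P|\le|P\cap Q|. \tag{12}
$$

By (12) and Menger's theorem, $A$ is *well linked*: any two of its subsets of equal size are joined by that many disjoint paths (cf. [20]). Let $H'$ be a minimal induced subgraph that contains $A$ and in which $A$ is well linked. By (G2), $\operatorname{tw}(H')+1\ge t/3$.

Put $h=\max\{3n,h_{4n}+2n\}$. If $H'$ has no $K_h$ minor, then (G3) and Lemma 5 give the first alternative in (11). Otherwise, fix a model of $K_h$ in $H'$.

*The clique is never on a small side.* Suppose that a small separation $(P,Q)$ of order less than $2n$ has a branch set inside $P\setminus Q$. Then all branch sets avoiding $P\cap Q$ lie there, so the part of $H'$ inside $P$ has a $K_{h_{4n}}$ minor.

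Let $R$ consist of the vertices of this part that belong to $A\cup Q$. By (12), $|R|<4n$. Any family of disjoint paths with ends in $A$ meets this part in disjoint paths with ends in $R$, and so determines a realizable partition of $R$. By (G5), we can delete a vertex outside $R$ and reroute every such family. This contradicts the minimality of $H'$.

*Few links of $F$ are independent.* Call a vertex set $Z$ *free* if every small separation with $Z\subseteq P$ has order at least $|Z|$. Starting from $Z=\varnothing$, keep adding both ends of a link of $F$ disjoint from $Z$, as long as $Z$ can be kept free.

Suppose that $|Z|$ reaches $2n$. A separation $(P,Q)$ violating the hypothesis of (G4) cannot be small, since $Z$ is free. Its reverse $(Q,P)$ cannot be small either, by the previous step. So (G4) applies, and the $n$ chosen links can be joined into a cycle in any order. This contradicts (P$_n$). The process therefore stops at some $z=|Z|\le2n-2$.

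Let $\Sigma$ be the family of small separations of order at most $z+1$ with $Z\subseteq P$. Every link of $F$ has both ends in the set $P$ of some member of $\Sigma$. For links disjoint from $Z$, this holds because the process stopped. For any other link $\{u,v\}$, use $(Z\cup\{u,v\},\mathcal V)$.

*Uncrossing.* Order separations by increasing $P$ and decreasing $Q$. For two members of $\Sigma$, the join $(P\cup P',Q\cap Q')$ and the meet $(P\cap P',Q\cup Q')$ are small and have order at least $z$. Their orders add up to the sum of the two original orders.

It follows that the members of order $z$, which include $(Z,\mathcal V)$, have a greatest element $(P_0,Q_0)$. It also follows that every maximal member of $\Sigma$ lies above it. The join of two distinct maximal members has order at least $z+2$. Their meet thus has order $z$ and equals $(P_0,Q_0)$, which gives $Q\cup Q'=Q_0$.

Consequently, each vertex of $X_0=P_0\cap Q_0$ lies outside $Q$ for at most one maximal member. All but at most $z$ maximal members thus satisfy $X_0\subseteq P\cap Q$. Let $X$ be the union of $X_0$ and the sets $P\cap Q$ of the exceptional ones. Then $|X|\le z(z+2)\le4n^2$, and

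$$
|(P\cap Q)\setminus X|\le1\quad\text{for every maximal member of }\Sigma. \tag{13}
$$

*Deleting $F$.* The members of $\mathcal B$ that avoid $X$ form a bramble of order at least $t-4n^2$ in $H-X$. The blocks of $H-X$, i.e., its maximal connected subgraphs without a cut vertex, are the bags of a tree decomposition. By (G1), some block $D$ meets all these members. A path between two vertices of a block stays inside it, so the intersections with $D$ form a bramble of at least the same order.

If $D$ contained a link of $F$, then (13) would force $D\subseteq P$ for some maximal member $(P,Q)$. But a member of $\mathcal B$ avoiding $X\cup(P\cap Q)$ lies in $Q\setminus P$ and would miss $D$. Hence $D$ is a subgraph of $H-F$, and (G1) gives the second alternative in (11). ∎

## V. Gain Design and Convergence Analysis

### A. Ranked Gains

**Theorem 1.** Take an admissible ranking with $m$ ranks, put $\beta=10N^3\Delta$, and choose

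$$
k_e=\beta^{2\ell(e)},\qquad k_\omega\ge\beta^{2m}.
$$

For every connected $(\mathcal V,\mathcal E')$, each equilibrium of (4) outside $\mathcal Z_d$ has a negative Hessian eigenvalue. Hence $\mathcal Z_d$ is locally exponentially stable and almost globally attractive, and the gains are resilient.

*Proof.* Consider an equilibrium with $\nabla^2\mathcal H\succeq0$. Let $e=\{i,j\}\in\mathcal E'$ maximize $k_e\sigma_e^2$, and write $k=k_e$, $\sigma=\sigma_e$, and $\ell=\ell(e)$. If $\sigma=0$, then (4) gives $\mathcal H=0$. Suppose that $\sigma>0$. By maximality, every $f\in\mathcal E'$ satisfies

$$
\begin{cases}
\sigma_f\le\sigma/\beta,&\ell(f)>\ell,\\
\sigma_f\le\sigma,&\ell(f)=\ell,\\
k_f\sigma_f\le k\sigma/\beta,&\ell(f)<\ell.
\end{cases} \tag{14}
$$

*Hosts.* The first term of each phase equation is at most $\Delta\beta^{2m-2}\sigma$ in absolute value. Summing these equations over one side of an edge of a host's tree bounds the corresponding entry of $A_\omega\omega$ by $N\Delta\beta^{2m-2}\sigma/k_\omega$. Two phases of the same host therefore differ by at most $N^2\Delta\sigma/\beta^2\le\sigma/\beta$.

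*Clusters.* Call *clusters* the components formed by the working links of rank greater than $\ell$, including single agents. By (6), (7), and (14), any two poses hosted in one cluster are within

$$
\eta=3N\Delta\sigma/\beta=0.3\,\sigma/N^2
$$

of each other. Since $\sqrt2\eta<\sigma$, (7) shows that $i$ and $j$ lie in different clusters $\mathcal U$ and $\mathcal U'$.

*A cut.* Delete from $\mathcal E'$ the links of rank less than $\ell$ and the links between $\mathcal U$ and $\mathcal U'$. Let $\mathcal W$ be the resulting component containing $\mathcal U$.

We claim that $\mathcal W\cap\mathcal U'=\varnothing$. Otherwise, a shortest remaining path from $\mathcal U$ to $\mathcal U'$ has distinct first and last links, both of rank $\ell$. Closing it through $\mathcal U'$, $e$, and $\mathcal U$ gives a cycle with three links of its lowest rank, which is not admissible.

Every working link leaving $\mathcal W$ therefore has rank less than $\ell$, or has rank $\ell$ and joins $\mathcal U$ to $\mathcal U'$. By (6), (7), and (14), any two poses hosted in $\mathcal W$ are within $3N\Delta\sigma$ of each other.

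*No rigid motion of $\mathcal W$ lowers the energy.* Apply $\gamma(y)=t+e^{\iota\alpha}y$ to the positions in $\mathcal W$, and add $\alpha$ to the phases hosted there. Each pose $g$ in $\mathcal W$ becomes $\gamma\circ g$, and only the terms of the links leaving $\mathcal W$ change. Their errors are complex-affine in $(t,e^{\iota\alpha})$, with coefficient $\pm1$ on $t$. Completing the square, the energy takes the form

$$
b_0|t-b_1e^{\iota\alpha}-b_2|^2+b_3-b_4\cos(\alpha-\alpha_0),\qquad b_0>0.
$$

Every critical point of this function with a positive semidefinite Hessian is a global minimum. Thus no $\gamma$ decreases $\mathcal H$.

*One rigid motion does.* Take $\gamma=g_{i|j}\circ g_{j|i}^{-1}$, and put $\epsilon=N^{-2}$. This motion sets $\sigma_e$ to zero, so it removes $k\sigma^2$ from $2\mathcal H$.

On any other link of rank $\ell$ leaving $\mathcal W$, both poses end up within $\eta$ of $g_{i|j}$. Its new error is at most $2\sqrt2\eta<\epsilon\sigma$, so its term in $2\mathcal H$ increases by at most $\epsilon^2k\sigma^2$.

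Each pose $g$ hosted in $\mathcal W$ moves by

$$
\|\gamma\circ g-g\|\le2\|g-g_{j|i}\|+\|g_{i|j}-g_{j|i}\|\le7N\Delta\sigma.
$$

By Lemma 1, the error of a lower-ranked link $f$ leaving $\mathcal W$ grows by at most $10N\Delta\sigma=\epsilon\beta\sigma$. Using (14) and $k_f\le k/\beta^2$, its term increases by at most $(2\epsilon+\epsilon^2)k\sigma^2\le3\epsilon k\sigma^2$.

At most $N^2/4$ links leave $\mathcal W$. Hence $2\mathcal H$ changes by at most $(-1+3/4)k\sigma^2<0$, a contradiction. Lemma 2 completes the proof. ∎

**Remark 2.** Admissibility was used only to show that $\mathcal W\cap\mathcal U'=\varnothing$. If at most one link can fail, two ranks suffice on any graph: rank $1$ on a spanning tree and rank $0$ elsewhere. Indeed, the links of rank $1$ form a forest, and for rank $0$ there are at most two clusters. The growth with the treewidth thus comes from multiple failures.

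### B. The Necessary Range

**Theorem 2.** There is an absolute constant $c>0$ such that, for every connected $\mathcal G$ and every target satisfying the assumptions of Section III,

$$
2^{\,c\operatorname{tw}(\mathcal G)-1}\le\Gamma(\mathcal G,p^*)\le(10N^3\Delta)^{2\mu(\mathcal G)}.
$$

In particular, (1) holds.

*Proof.* The upper bound follows from Theorem 1 and $1\le d_e\le\Delta$. Lemma 4 turns it into the upper bound in (1).

For the lower bound, take resilient gains and define $\ell(e)=\lfloor\log_2(w_e/w_{\min})\rfloor$. This ranking has at most $1+\log_2(w_{\max}/w_{\min})$ ranks. By Proposition 1, it suffices to prove (P$_n$) for $n=46000$.

Suppose that $n$ links of rank $\ell$ are freely orderable in $\mathcal G_\ell$, and put $b=2^\ell w_{\min}$. These links have weight less than $2b$, while all links of $\mathcal G_\ell$ have weight at least $b$. Condition (10) therefore holds for any subset of them as soon as $\sum_a\psi_a^2\le2$. It remains to satisfy (9).

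Let $r$ be the least radius of a closed disk containing $80$ of the $n$ midpoints, counted with multiplicity. Condition (9) is translation invariant, so we center this disk at the origin. If $r=0$, use those $80$ links with $\psi_a=2\pi/80$.

If $r>0$, tile the centered square of side $24r$ by $576$ squares of side $r$. Each contains at most $79$ midpoints, and $576\cdot79=45504$. Hence two midpoints $c',c''$ have modulus greater than $12r$.

Choose a cycle that traverses, in order, the link of $c'$, forty links of the disk, the link of $c''$, and the other forty links of the disk. Fix $\alpha\in[\pi/2,3\pi/2]$ such that $e^{\iota\alpha}c''$ is perpendicular to $c'$. For $|x|,|y|\le1/3$, let the angle $\theta$ change as follows:

- from $-x$ to $x$ at the link of $c'$;
- from $x$ to $\alpha-y$, in equal steps, over the first forty links;
- from $\alpha-y$ to $\alpha+y$ at the link of $c''$;
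- from $\alpha+y$ to $2\pi-x$, in equal steps, over the last forty links.

The total turns over the two groups are positive. Each is less than $5.4$, and their sum is less than $7.7$. Therefore

$$
\sum_a\psi_a^2\le\frac89+\frac{5.4\cdot7.7}{40}<2.
$$

The left side of (9) equals

$$
2\iota\big(c'\sin x+e^{\iota\alpha}c''\sin y\big)+\varepsilon(x,y),\qquad|\varepsilon(x,y)|\le7.7\,r,
$$

with $\varepsilon$ continuous. Since $24\sin(1/3)>7.8$, its component along $\iota c'$ has the sign of $x$ when $|x|=1/3$. Its perpendicular component, along $\iota e^{\iota\alpha}c''$, has the sign of $y$ when $|y|=1/3$. By the Poincaré–Miranda theorem, (9) holds for some $(x,y)$. Lemma 3 now contradicts resilience. ∎

### C. Shape-Independent Gains and Oscillator Networks

The gains of Theorem 1 depend on the target only through $\Delta$. Among such gains, the dependence on $\Delta$ is also necessary.

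**Theorem 3.** Let $\Delta\ge N^2$. Let $\Gamma_\Delta(\mathcal G)$ be the infimum of $k_{\max}/k_{\min}$ over the gains that are resilient for every target with all inter-agent distances in $[1,\Delta]$. For an absolute constant $c>0$,

$$
\Delta^{\,c\operatorname{tw}(\mathcal G)-1}\le\Gamma_\Delta(\mathcal G)\le\Delta^{8\mu(\mathcal G)}.
$$

As $N\to\infty$, this is $\Delta^{\Theta(\sqrt N)}$ for square grids and $\Delta^{\Theta(N)}$ for complete graphs.

*Proof.* The upper bound follows from Theorem 1, since $\beta\le\Delta^4$.

For the lower bound, put $\lambda=\Delta/N$, so that $\lambda^2\ge\Delta$. Give rank $\ell$ to the links with $k_e/k_{\min}\in[\lambda^{2\ell},\lambda^{2\ell+2})$. By Proposition 1 with $n=20$, it suffices to show that no cycle of $\mathcal G_\ell$ contains twenty links of rank $\ell$.

Suppose that one does, and select ten pairwise disjoint such links $e_1,\dots,e_{10}$, in cyclic order. Put $\kappa=\lambda^{2\ell}k_{\min}$ and $\zeta=e^{2\pi\iota/10}$. Choose a target in which $e_a$ has midpoint $4\lambda\zeta^a$ and length $\lambda\sqrt{\kappa/k_{e_a}}\in(1,\lambda]$. Place the remaining agents at $6\lambda,7\lambda,\dots$ on the real axis.

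All distances then lie in $[1,\Delta]$, and all except these ten lengths are at least $\lambda$. The selected links have weight $\lambda^2\kappa$, and every other link of the cycle has at least this weight. With $\theta_a=2\pi a/10$, condition (9) holds because $\sum_a\zeta^{2a}=0$. Condition (10) holds because $10\sin^2(\pi/10)<0.96$. Lemma 3 gives a contradiction.

The last statement follows from Lemma 4, since square grids and complete graphs have treewidth $\sqrt N$ and $N-1$, respectively. ∎

**Corollary 1.** Let $\Gamma_K(\mathcal G)$ be the infimum of $w_{\max}/w_{\min}$ over the positive weights for which

$$
\dot\theta_i=\sum_{j:\{i,j\}\in\mathcal E'}w_{ij}\sin(\theta_j-\theta_i)
$$

synchronizes from almost every initial state, for every connected $(\mathcal V,\mathcal E')$. For an absolute constant $c>0$,

$$
2^{\,c\operatorname{tw}(\mathcal G)-1}\le\Gamma_K(\mathcal G)\le(10N^3)^{2\mu(\mathcal G)}.
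$$

*Proof.* This is the gradient flow of $\frac12\sum_{e\in\mathcal E'} w_e\sigma_e^2$ with $\sigma_e=|e^{\iota\theta_i}-e^{\iota\theta_j}|$. The proof of Theorem 1 applies with $\Delta=1$ and $k_e=w_e$, with $e^{\iota\theta_i}$ as the only pose of agent $i$, and with rotations in place of rigid motions. This gives the upper bound.

The proof of Lemma 3 applies without the closure condition (9). Rank the weights dyadically, as in Theorem 2. Twenty links of rank $\ell$ on a cycle of $\mathcal G_\ell$ would satisfy (10) with $\psi_a=2\pi/20$, because $40\sin^2(\pi/20)<0.98$. Hence (P$_{20}$) holds, and Proposition 1 gives the lower bound. ∎

## VI. Examples

The following examples are analytical.

*Example (a): ten agents on a ring.* Let the target be a regular decagon. On the path of nine sides, any gains work [1]. Now add the tenth side, and use equal link gains. With $\theta_a=2\pi a/10$, condition (9) holds by symmetry, and (10) reads $10\sin^2(\pi/10)<1$. An open set of initial states is therefore trapped, for every $k_\omega$. Giving rank $0$ to one link and rank $1$ to the others removes the trap, by Theorem 1.

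*Example (b): a ladder and a square grid.* Every cycle of a ladder contains exactly two rungs. Rank $0$ on the rungs and rank $1$ on the rails is thus admissible, and two values of the link gain suffice at any length. A square grid also has bounded degree, but Theorem 2 and Lemma 4 give

$$
c\sqrt N-1\le\log_2\Gamma\le O\big(\sqrt N\log(N\Delta)\big)
$$

for every target, including the square lattice itself.

*Example (c): complete graphs.* The constant in Proposition 1 is very large, but dense graphs admit a direct count. In the proofs of Theorem 3 and Corollary 1, the links of one rank contain no cycle of length at least $20$. By the Erdős–Gallai theorem [21], there are at most $19(N-1)/2$ of them. Hence

$$
\Gamma_\Delta(K_N)\ge(\Delta/N)^{2(N/19-1)},\qquad\Gamma_K(K_N)\ge2^{N/19-1}.
$$

## VII. Conclusion

Constant gains can replace the spanning tree of the virtual-phase controller, with one choice serving every failure pattern that preserves connectivity. For every connected graph and every target, the logarithm of the best range of length-weighted gains is the treewidth, up to the additive constant and logarithmic factors in (1). Two gain values suffice on rings and ladders. On large grids and dense graphs, no tuning avoids a range exponential in the treewidth. Tolerating arbitrary failures there with moderate gains requires reselecting the tree or changing the law.

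We have not optimized the constants, and the logarithmic gap in (1) remains open. Other open questions are the best range for a bounded number of failures and the convergence rates attainable with resilient gains.
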